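\documentclass[envcountsame,envcountsect]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\title{Sharp Truncation Bounds for the Discounted Distribution Metric on
Labelled Markov Processes with Bounded Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
Yang, Jansen and Zhang measure the distance between two distributions of a labelled Markov process by the largest discounted difference of their word probabilities.
Ignoring all words of length at least $n$ changes this distance by at most $c^n$, where $c<1$ is the discounting factor.
We determine how far this bound improves for processes with $k$ actions whose transition densities, with respect to some probability measure, are at most an integer $L\ge2$.
For fixed $c$, $k$ and $L$, the worst-case error is $\bigl((1+o(1))\,c\sqrt{k(L-1)/n}\bigr)^n$.
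The lower bound comes from finite processes built from Gauss sums, and the upper bound holds on arbitrary state spaces.
It follows that for $k\ge2$ and bounded densities, $k^{(2+o(1))\ln(1/\epsilon)/\ln\ln(1/\epsilon)}$ exact word probabilities are necessary and sufficient to tell bisimilarity from distance at least $\epsilon$.
We also find the optimal exponent of the error for H\"older-smooth densities on a cube.
\end{abstract}

\section{Introduction}
\subsection{Labelled Markov Processes with Noise}
Many systems have a continuous state that is steered by a controller and disturbed by noise.
Labelled Markov processes (LMPs) \cite{DEP02} are a standard model for them.
Each action of the controller either moves the state at random or blocks the process.
An observer who cannot see the state can still choose a word of actions and record whether the process gets through it.
Two initial distributions are close if all such experiments succeed with similar probabilities.
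We ask how long the experiments have to be.
The heating system of \cite{AKLP10}, which also motivates \cite{YJZ17}, illustrates the question.

\begin{example}\label{ex:heating}
A building has $D$ rooms, and an action selects the heaters that run.
In state $s$, action $a$ produces the temperature vector $F_a(s)+W$, where $W$ is a standard normal vector in suitable units.
The process blocks when the temperatures leave a bounded box $K$ of acceptable values.
So $S=\{\textbf{On},\textbf{Off}\}^D\times K$, and the functions $F_a$ are bounded.
A word is a heating schedule, and its probability is the probability of staying in $K$ throughout.
Suppose that two initial distributions perform equally well on all schedules shorter than $n$.
How different can they be on longer ones?
\end{example}

The noise gives this LMP bounded transition densities.
For finitely many actions and a discounted metric, we will see that this property alone makes the possible difference superexponentially small, and we will find its rate in the worst case.

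\subsection{Related Work and Motivation}
Bisimulation between distributions was studied for finite systems in \cite{DHR08,FSZ15}.
Yang, Jansen and Zhang \cite{YJZ17} extended it to LMPs on measurable spaces.
They define a metric $d^c$ for each discounting factor $c\in(0,1]$ as a supremum over all words.
They prove that each $d^c$ vanishes exactly on bisimilar pairs, and that composition with a fixed LMP does not increase $d^c$.
These results leave three quantitative questions.
Which words are needed to evaluate $d^c$?
How small is $d^{c'}$ when $d^c$ is small?
How much can composition decrease a distance?

The usual answer to the first question is to stop at the length where the discount falls below the desired accuracy $\epsilon$.
This takes words of length $\Theta(\log(1/\epsilon))$.
Related discounted distances are approximated in this way in \cite{HHOS18} and, more recently, in \cite{BAJ25}.
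For finite systems, inequivalence is visible on a word shorter than the total number of states \cite{Paz71,Tzeng92}.
Uniform bounds on long matrix products, conjectured in \cite{EW23}, are now also known \cite{CS26}, but they depend on the dimension.
Approximate bisimulations for continuous spaces \cite{AKNP14,BA17} bound the difference of traces over a given horizon, and do not say which horizon is needed.
We know of no earlier truncation bound for $d^c$ that improves on $c^n$ under bounded densities alone.

Our methods have classical ancestors for a single operator.
The order $n^{-n/2}$ occurs in Fredholm's determinant series for a bounded kernel \cite{Fredholm03}, and Carleman \cite{Carleman18} showed that continuity of the kernel does not improve the corresponding summability exponent.
Orthogonalising the iterates of an operator is Arnoldi's method \cite{Arnoldi51}.
Bounding the residuals by products of singular values explains the superlinear convergence of Krylov solvers \cite{Winther80,Moret97}.
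An LMP has several operators that do not commute, and $d^c$ is a maximum over exponentially many of their products.
Our upper bound handles this with an orthogonalisation that can backtrack, and loses only a subexponential factor.
Our lower bounds use Paley's idea of building flat matrices from characters \cite{Paley33}, the random signs of Salem and Zygmund \cite{SZ54}, and Moore's combination locks \cite{Moore56}.

Fix $c<1$, a finite number $k$ of actions and a density bound $L\ge2$.
Our contributions are the following:
\begin{itemize}
\item For integer $L$ we construct finite LMPs with two states that agree on all words shorter than $n$ and have distance at least $\bigl((1-o(1))c\sqrt{k(L-1)/n}\bigr)^n$.
We also construct one LMP on $[0,1]^D$ with $\beta$-smooth densities that hides a distance $n^{-(1/2+\beta/D+o(1))n}$ from the words shorter than $n$, for all $n$ at once (Sect.~\ref{sec:lower}).
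\item We prove an upper bound in terms of singular values. It shows that the constant in the first construction and the exponent in the second are optimal (Sect.~\ref{sec:upper}).
\item We answer the three questions for this class of LMPs.
A distance of at least $\epsilon$ is attained on a word of length at most $(2+o(1))\ln(1/\epsilon)/\ln\ln(1/\epsilon)$.
Raising the discounting factor to another value below $1$ turns a distance $\epsilon$ into at most $\epsilon^{1-o(1)}$.
So does cancelling a common component whose one-step survival probability is bounded below.
We give matching examples for each of these bounds (Sect.~\ref{sec:consequences}).
\end{itemize}

\section{Truncated Metrics}
\label{sec:metrics}
The standard facts that we use about singular values, Gauss sums and trigonometric polynomials are stated in Appendix~\ref{app:basics}.

\subsection{Metrics for Labelled Markov Processes}
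We begin with the model. Initial distributions will be named separately.

\begin{definition}
An LMP $\mathcal{M}=(S,\Sigma,(\tau_a)_{a\in\mathcal{A}})$ consists of a measurable space $(S,\Sigma)$ and a subprobability kernel $\tau_a$ on it for each action $a\in\mathcal{A}$.
It is \emph{$L$-bounded} if there are a probability measure $\lambda$ on $S$ and measurable densities $p_a:S\times S\to[0,L]$ such that
\[
\tau_a(s,A)=\int_A p_a(s,s')\,\lambda(\dif s')\qquad\text{for all } a\in\mathcal{A},\ s\in S,\ A\in\Sigma .
\]
\end{definition}

For a subdistribution $\mu$ and a word $w=a_1\cdots a_n$, let $\mu(w)$ be the total mass of $\mu\tau_{a_1}\cdots\tau_{a_n}$.
We do not require $\mu$ to have a density.

\begin{definition}
For $c\in(0,1]$ and $n\ge1$, the metric of \cite{YJZ17} and its truncation are
\[
d^c(\mu,\nu)=\sup_{w\in\mathcal{A}^*}c^{|w|}|\mu(w)-\nu(w)|,\qquad
d^c_n(\mu,\nu)=\sup_{|w|<n}c^{|w|}|\mu(w)-\nu(w)| .
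\]
A \emph{witness} for $d^c(\mu,\nu)$ is a word $w$ with $c^{|w|}|\mu(w)-\nu(w)|=d^c(\mu,\nu)>0$.
\end{definition}

The subdistributions $\mu$ and $\nu$ are bisimilar, written $\mu\sim_{\mathrm d}\nu$, if and only if $d^c(\mu,\nu)=0$ \cite[Sect.~4.1]{YJZ17}.
Unless stated otherwise, $c<1$, $k=|\mathcal{A}|$ is finite, and $L\ge2$.
Then every positive distance has a witness, because only finitely many words satisfy $c^{|w|}\ge d^c(\mu,\nu)/2$.

For an $L$-bounded LMP, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the real space $L^2(\lambda)$.
An action acts on tests $\phi$ from the left and on signed densities $x$ from the right:
\[
(T_a\phi)(s)=\int p_a(s,s')\phi(s')\,\lambda(\dif s'),\qquad
(xT_a)(s')=\int x(s)p_a(s,s')\,\lambda(\dif s).
\]
The two operators are adjoint.
We put $T_w=T_{a_1}\cdots T_{a_n}$.
If $\mu$ has density $x$, then $\mu(w)=\langle xT_w,\one\rangle=\langle x,T_w\one\rangle$.

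\subsection{The Truncation Error}
The following quantities measure what is lost by ignoring long words.

\begin{definition}
The \emph{truncation error} of $\mathcal{M}$ is
\[
e^c_n(\mathcal{M})=\sup_{\mu,\nu}\bigl(d^c(\mu,\nu)-d^c_n(\mu,\nu)\bigr),
\]
where $\mu,\nu$ range over its subdistributions.
We write $E_n(c,k,L)$ for the supremum of $e_n^c(\mathcal{M})$ over all $L$-bounded LMPs with $k$ actions.
\end{definition}

The definition gives $e^c_n(\mathcal{M})\le c^n$.
Our main result is the true rate.

\begin{theorem}\label{thm:main}
For every $c\in(0,1)$ and all integers $k\ge1$ and $L\ge2$,
\[
\lim_{n\to\infty}\sqrt n\;E_n(c,k,L)^{1/n}=c\sqrt{k(L-1)} .
\]
\end{theorem}

The lower bound is Thm.~\ref{thm:gauss}, and the upper bound is Prop.~\ref{prop:bounded}.

\section{Lower Bounds}
\label{sec:lower}
The obvious way to delay a difference is a chain of $n$ states.
These states have to share the mass of $\lambda$, so a typical step along the chain has probability $O(1/n)$.
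The difference that arrives at the end is then only about $n^{-n}$.
We do better with a chain of orthogonal functions, which can all be spread over the whole space.

\subsection{Weighted Shifts}
Both constructions rely on the next lemma.
We write $[P]$ for $1$ if $P$ holds and $0$ otherwise.

\begin{lemma}\label{lem:shift}
Let $\phi_0=\one,\phi_1,\phi_2,\ldots$ be a finite or infinite orthonormal sequence.
Suppose that there are actions $a_i$ and reals $\alpha,\rho_i$ with
\begin{equation}\label{eq:shift}
T_a\phi_{i-1}=[a=a_i]\,\rho_i\phi_i+[i=1]\,\alpha\phi_0
\end{equation}
for all $a$ and $i\ge1$, where the successor of a last function is read as $0$.
Then $\langle\phi_n,T_w\one\rangle=\rho_1\cdots\rho_n\,\alpha^{|w|-n}$ if $w$ begins with $a_n\cdots a_1$, and $\langle\phi_n,T_w\one\rangle=0$ otherwise.
In particular, $\langle\one,T_w\one\rangle=\alpha^{|w|}$.
\end{lemma}
\begin{proof}
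Every $T_w\one$ lies in the span of the $\phi_i$.
Comparing coefficients gives $\langle\phi_0,T_{aw}\one\rangle=\alpha\langle\phi_0,T_w\one\rangle$ and, for $n\ge1$,
$\langle\phi_n,T_{aw}\one\rangle=[a=a_n]\,\rho_n\langle\phi_{n-1},T_w\one\rangle$.
The claim follows by induction on $|w|$. \qed
\end{proof}

\subsection{Finite LMPs from Gauss Sums}
We want the weights $\rho_i$ to be as large as the constraint $0\le p_a\le L$ allows.
Take an odd prime $q\equiv1\pmod L$ and a generator $g$ of $\mathbb{F}_q^*$.
On $X=\mathbb{F}_q\times\mathbb{Z}_L$ consider the transitions
\begin{equation}\label{eq:walk}
(u,v)\longrightarrow(gu+g^m,\ v+m)\quad\text{with probability }1/q,\qquad 0\le m<q-1 .
\end{equation}
With respect to the uniform distribution, their density takes only the extreme values $0$ and $L$.
The factor $g$ moves the characters of $X$ along long cycles.
On $(L-1)(q-1)$ of the characters, each move has a weight of modulus exactly $q^{-1/2}$.
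We give each action its own copy of $X$, cut the cycles open, and join the pieces by a small perturbation.

\begin{theorem}\label{thm:gauss}
Fix integers $k\ge1$ and $L\ge2$.
For all large $n$ there is a finite $L$-bounded LMP with $k$ actions and two states $s_+,s_-$ such that $\delta_{s_+}(w)=\delta_{s_-}(w)$ whenever $|w|<n$, while some word $w$ of length $n$ satisfies
\[
|\delta_{s_+}(w)-\delta_{s_-}(w)|\ge\Bigl((1-o(1))\sqrt{k(L-1)/n}\Bigr)^n .
\]
Hence $E_n(c,k,L)\ge\bigl((1-o(1))c\sqrt{k(L-1)/n}\bigr)^n$.
\end{theorem}

The two Dirac distributions also satisfy the same formulae with fewer than $n$ nested diamonds in the logic $\mathcal{L}_0$ of \cite{YJZ17}, since such formulae only inspect words shorter than $n$.

\subsection{LMPs with Smooth Densities}
Theorem~\ref{thm:gauss} uses a different LMP for each $n$.
At the price of a factor $n^{o(n)}$, one LMP serves for all $n$.
We can also prescribe the distinguishing words, and we can make the densities smooth by lowering the weights.

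A function on a cube is \emph{$0$-smooth} if it is continuous.
For $\beta=m+\beta'$ with an integer $m\ge0$ and $0<\beta'\le1$, it is \emph{$\beta$-smooth} if it is $m$ times continuously differentiable and its derivatives of order $m$ are $\beta'$-H\"older.
Thus $1$-smooth means Lipschitz.
On $[0,1]^D$ we always take Lebesgue measure for $\lambda$.

\begin{theorem}\label{thm:smoothlower}
For $D\ge1$ and $\beta\ge0$ there is a constant $\gamma>0$ with the following property.
For every sequence $a_1,a_2,\ldots$ of actions there are an LMP $\mathcal{M}$ on $[0,1]^D$ with $\beta$-smooth densities $p_a\le1$, and distributions $\mu_n^+,\mu_n^-$ for $n\ge1$, such that:
\begin{itemize}
\item $\mu_n^+(w)=\mu_n^-(w)=2^{-|w|}$ unless $w$ begins with $w_n=a_n\cdots a_1$;
\item $|\mu_n^+(w_n)-\mu_n^-(w_n)|\ge\bigl(\gamma\,n^{-1/2-\beta/D}(1+\log_2n)^{-2}\bigr)^n$.
\end{itemize}
Hence $e_n^c(\mathcal{M})\ge n^{-(1/2+\beta/D+o(1))n}$.
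\end{theorem}

\section{Upper Bounds}
\label{sec:upper}
We now show that both constructions are optimal.
We may not assume that $\mu$ and $\nu$ agree on short words.
We only know that, after discounting, no short word does better than a certain long one.

\subsection{Witnesses and Singular Values}
Let $\sigma_1\ge\sigma_2\ge\cdots\ge0$ be the singular values of all $k$ operators $T_a$, merged into one list with multiplicities.

\begin{theorem}\label{thm:spectral}
For $c\in(0,1)$, $k\ge1$ and $L\ge2$ there is a constant $C$ with the following property.
If $d^c(\mu,\nu)$ has a witness of length $n\ge1$ in an $L$-bounded LMP with $k$ actions, then
\[
d^c(\mu,\nu)\le c^n\,e^{C\sqrt n}\,\sigma_1\sigma_2\cdots\sigma_m
\]
for some integer $m\ge0$ with $n-C\sqrt n\le m\le n$.
\end{theorem}

For the proof we extend the metric to a seminorm on $L^2(\lambda)$, and move half of the discount into the operators:
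\[
N(x)=\sup_w c^{|w|}|\langle xT_w,\one\rangle|,\qquad z=\sqrt c,\qquad B_w=z^{|w|}T_w .
\]
We have $\|xT_a\|_1\le\|x\|_1$ and $\|xT_a\|_\infty\le L\|x\|_1$.
Together with $\|x\|_1\le\|x\|$ and the definition of $N$, this gives
\begin{equation}\label{eq:basic}
N(x)\le\|x\|,\qquad N(xB_w)\le z^{-|w|}N(x),\qquad \|xB_w\|\le z^{|w|}\sqrt L\,\|x\| .
\end{equation}
Put $H=kL$ and fix an integer $b\ge2$ with $z^b\sqrt L\le1/4$.

We orthogonalise along a word.
If the next letter shrinks the current vector by a factor $4$, we read only that letter.
Otherwise we read $b$ letters, which always achieves this.

\begin{definition}\label{def:ladder}
A \emph{ladder} $F$ over $x$ consists of non-zero vectors $f_0=x,f_1,\ldots,f_r$ and non-empty words $u_1,\ldots,u_r$, where $r\ge0$.
Let $a_j$ be the first letter of $u_j$ and $\theta_j=\|f_{j-1}B_{a_j}\|/\|f_{j-1}\|$.
We require for $1\le j\le r$:
\begin{itemize}
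\item $|u_j|=1$ if $\theta_j\le1/4$ (a \emph{short step}), and $|u_j|=b$ otherwise (a \emph{long step});
\item $f_j$ is the component of $f_{j-1}B_{u_j}$ orthogonal to $f_0,\ldots,f_{j-1}$.
\end{itemize}
The \emph{top} of $F$ is $f_r$, and its \emph{length} is $|F|=|u_1|+\cdots+|u_r|$.
\end{definition}

We need three properties of ladders.
The first says that almost all steps are short and that the top is small.

\begin{lemma}\label{lem:volume}
A ladder over $x$ has at most $16H$ long steps.
If it has $m$ short steps, its top $f$ satisfies $\|f\|\le z^m\sigma_1\cdots\sigma_m\|x\|$.
\end{lemma}

The second says that orthogonalisation hardly speeds up the growth of $N$.

\begin{lemma}\label{lem:growth}
The top $f$ of a ladder $F$ over $x$ satisfies $N(f)\le z^{-|F|}e^{2\sqrt{H|F|}}N(x)$.
\end{lemma}

The third says that any word can be traded for a ladder.
This ladder need not spell a prefix of the word, because its construction may discard earlier steps and continue from a lower vector.

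\begin{lemma}\label{lem:trade}
For every $x\ne0$ and every word $w$ there is a ladder $F$ over $x$ with $|F|\le|w|$ whose top $f$ satisfies $N(xB_w)\le z^{-b}e^{4\sqrt{H|w|}}N(f)$.
\end{lemma}

Along a witness, $N$ grows as fast as \eqref{eq:basic} permits.
So the ladder for a witness must be almost as long as the witness itself.

\begin{proof}[of Thm.~\ref{thm:spectral}]
Write the witness as $aw$, with $\ell=|w|=n-1$.
Let $x$ be the difference of the densities of $\mu\tau_a$ and $\nu\tau_a$.
Both have values in $[0,L]$ and integral at most $1$, so $\|x\|\le2\sqrt L$.
Since $aw$ is a witness, $cN(x)=d^c(\mu,\nu)>0$ and $N(x)=c^\ell|\langle xT_w,\one\rangle|$.
Hence $N(xB_w)\ge z^{-\ell}N(x)$.
Lemma~\ref{lem:trade} gives a ladder $F$ with $|F|\le\ell$ and top $f$ such that
\begin{equation}\label{eq:key}
N(x)\le z^{\ell-b}e^{4\sqrt{H\ell}}N(f).
\end{equation}
Inserting Lemma~\ref{lem:growth} and cancelling $N(x)$, we get
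\[
|F|\ge\ell-b-\frac{6\sqrt{H\ell}}{\ln(1/z)} .
\]
By Lemma~\ref{lem:volume}, the number $m\le n$ of short steps is at least $|F|-16Hb$.
Thus $m=n-O(\sqrt n)$.
Now we insert $N(f)\le\|f\|$ and Lemma~\ref{lem:volume} into \eqref{eq:key}:
\[
d^c(\mu,\nu)\le N(x)\le2\sqrt L\,z^{\ell+m-b}e^{4\sqrt{H\ell}}\sigma_1\cdots\sigma_m
\le c^ne^{O(\sqrt n)}\sigma_1\cdots\sigma_m .
\]
All constants depend only on $c$, $k$ and $L$. \qed
\end{proof}

\subsection{Bounded and Smooth Densities}
It remains to estimate the singular values.
The next proposition completes the proof of Thm.~\ref{thm:main}.

\begin{proposition}\label{prop:bounded}
For $c\in(0,1)$, $k\ge1$ and real $L\ge2$ there are $C'$ and $n_0$ with the following property.
If $n\ge n_0$ and $d^c(\mu,\nu)$ has a witness of length at least $n$ in an $L$-bounded LMP with $k$ actions, then
\[
d^c(\mu,\nu)\le\Bigl(c\sqrt{k(L-1)/n}\Bigr)^n e^{C'\sqrt n\ln n}.
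\]
The same bound holds for $E_n(c,k,L)$.
\end{proposition}
\begin{proof}
Since $p_a^2\le Lp_a$ and $\iint p_a\le1$, we have $\sigma_1\le\sqrt L$ and
\[
\iint(p_a-1)^2\le(L-2)\iint p_a+1\le L-1 .
\]
The constant kernel has rank one, so \eqref{eq:tail} in Appendix~\ref{app:basics} gives $\sum_{i>k}\sigma_i^2\le k(L-1)$.
For $m>k$, the inequality of arithmetic and geometric means yields
\[
\sigma_1\cdots\sigma_m\le L^{k/2}\Bigl(\frac{k(L-1)}{m-k}\Bigr)^{(m-k)/2}.
\]
For $m=n-O(\sqrt n)$ this is at most $(k(L-1)/n)^{n/2}e^{O(\sqrt n\ln n)}$.
Theorem~\ref{thm:spectral} now gives the bound for witnesses of length exactly $n$.
The bound decreases for large $n$, so it covers longer witnesses as well.
Finally, if $d^c(\mu,\nu)>d^c_n(\mu,\nu)$, then every witness has length at least $n$. \qed
\end{proof}

Smoothness improves the exponent by exactly the amount that Thm.~\ref{thm:smoothlower} leaves room for.

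\begin{proposition}\label{prop:smooth}
Let $\mathcal{M}$ be an LMP on $[0,1]^D$ with finitely many actions and $\beta$-smooth densities, and let $c<1$.
Then $e^c_n(\mathcal{M})\le e^{O(n)}n^{-(1/2+\beta/D)n}$, where the implied constant may depend on $\mathcal{M}$, $\beta$ and $c$.
\end{proposition}
\begin{proof}
The densities are continuous and hence bounded.
For $\beta>0$, divide the cube into $M^D$ equal subcubes.
On each of them, replace $p_a(s,\cdot)$ by its Taylor polynomial of degree $\lceil\beta\rceil-1$ at the centre.
The new kernel has rank $O(M^D)$ and uniform error $O(M^{-\beta})$.
By \eqref{eq:tail}, $\sum_{i>j}\sigma_i^2=O(j^{-2\beta/D})$, and this also holds for $\beta=0$.
As $j\sigma_{2j}^2\le\sum_{i>j}\sigma_i^2$, we obtain $\sigma_i=O(i^{-1/2-\beta/D})$.
So $\sigma_1\cdots\sigma_m\le e^{O(m)}(m!)^{-1/2-\beta/D}$, and we conclude as in Prop.~\ref{prop:bounded}. \qed
\end{proof}

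\begin{example}
In Example~\ref{ex:heating}, let $\lambda$ be uniform and let $y$ be the temperature vector of $s'$.
Then $p_a(s,s')$ is the product of a bounded function of $s$, a bounded function of $s'$, and $\exp(F_a(s)\cdot y)$.
Keeping the terms of degree less than $M$ in the exponential series gives rank at most $M^D$ and uniform error $e^{O(M)}/M!$.
Hence $\sigma_i=O(\exp(-i^{1/D}))$.
By Thm.~\ref{thm:spectral}, the truncation error is $\exp(-\Omega(n^{1+1/D}))$.
So schedules of length $O\bigl((\ln(1/\epsilon))^{D/(D+1)}\bigr)$ determine $d^c$ up to $\epsilon$.
\end{example}

\subsection{Necessity of the Assumptions}
Superexponential decay fails if any one of our three assumptions is dropped.

\begin{example}\label{ex:necessary}
(1) \emph{No common density bound.}
With one action, compare a state that loops with probability $1$ and the start of a deterministic chain that blocks at step $n$.
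Then $d_n^c=0$ and $d^c=c^n$.

(2) \emph{Infinitely many actions.}
On $[0,1]$, let $\phi_0=\one$ and $\phi_i(s)=\sqrt2\cos(\pi is)$ for $i\ge1$.
Take distinct actions $a_i$ with densities $p_{a_i}(s,s')=\frac12+\frac14\phi_i(s)\phi_{i-1}(s')\in[0,1]$.
By Lemma~\ref{lem:shift}, the distributions with densities $1\pm\phi_n/\sqrt2$ have $d_n^c=0$ and $d^c\ge(c/4)^n$.

(3) \emph{No discount.}
Take one action, a state $s_*$ that loops with probability $1$, and states $s_1,\ldots,s_n$ with $n\ge2$.
Each $s_i$ returns to $s_1$ with probability $1-1/n$.
Otherwise it moves to $s_{i+1}$, or blocks if $i=n$.
Give $s_*$ and $s_1$ mass $1/3$ each under $\lambda$, and spread the rest evenly.
This LMP is $3$-bounded.
From $s_1$ it blocks almost surely, but never before step $n$.
So $d_n^1(\delta_{s_*},\delta_{s_1})=0$ and $d^1(\delta_{s_*},\delta_{s_1})=1$.
\end{example}

\section{Consequences for the Metric}
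\label{sec:consequences}
We return to the three questions of the introduction.
Put
\[
\Lambda(\epsilon)=\frac{\ln(1/\epsilon)}{\ln\ln(1/\epsilon)} .
\]
In the statements below, $o(1)$ refers to $\epsilon\to0$ with $k$, $L$ and the discounting factors fixed.
It is uniform in the LMP and the subdistributions.

\subsection{Length and Number of Tests}
Inverting our bounds gives the length of witnesses.

\begin{proposition}\label{prop:length}
Let $c<1$.
In an $L$-bounded LMP with $k$ actions, if $d^c(\mu,\nu)\ge\epsilon$, then every witness has length at most $(2+o(1))\Lambda(\epsilon)$.
The constant $2$ cannot be lowered, even for one fixed LMP on $[0,1]$ with continuous densities.
\end{proposition}
\begin{proof}
By Prop.~\ref{prop:bounded}, a witness of large length $n$ forces $\ln(1/\epsilon)\ge(\frac12-o(1))n\ln n$.
This gives the upper bound.
For the converse, apply Thm.~\ref{thm:smoothlower} with $D=1$ and $\beta=0$, and put $\epsilon_n=d^c(\mu_n^+,\mu_n^-)$.
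Then $n^{-(1/2+o(1))n}\le\epsilon_n\le c^n$, so
\begin{equation}\label{eq:sharp}
\epsilon_n\to0\qquad\text{and}\qquad n\ge(2-o(1))\Lambda(\epsilon_n).
\end{equation}
All witnesses for this pair have length at least $n$. \qed
\end{proof}

The leading term does not depend on $c$, $k$ or $L$.
We next show that no choice of tests does much better than trying all words up to this length.
A \emph{query} submits a word $w$ to an unknown LMP and receives the exact values $\mu(w)$ and $\nu(w)$.

\begin{theorem}\label{thm:queries}
Fix $c<1$, $k\ge2$ and $L\ge2$.
On $L$-bounded LMPs with $k$ actions, the worst-case number of queries needed to distinguish $\mu\sim_{\mathrm d}\nu$ from $d^c(\mu,\nu)\ge\epsilon$ is $k^{(2+o(1))\Lambda(\epsilon)}$.
The upper bound is achieved by a fixed set of words.
The lower bound holds for adaptive randomised algorithms with error probability at most $1/3$.
\end{theorem}
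\begin{proof}
For the upper bound, query all words up to the length in Prop.~\ref{prop:length}.

For the lower bound, fix $\eta\in(0,1)$ and let $n=\lfloor(2-\eta)\Lambda(\epsilon)\rfloor$.
For each $u\in\mathcal{A}^n$, Thm.~\ref{thm:smoothlower} with $D=1$ and $\beta=0$ provides an instance $I_u$ with $w_n=u$.
Its distance is at least $n^{-(1/2+o(1))n}$, uniformly in $u$, and this exceeds $\epsilon$ for small $\epsilon$.
Let $I$ be the bisimilar instance with $p_a=1/2$ and $\mu=\nu=\lambda$.
The answers of $I_u$ and $I$ differ only on words that begin with $u$.

Run an algorithm with at most $Q$ queries on $I$.
Each query has at most one prefix of length $n$.
So for some $u$, the probability that any query begins with $u$ is at most $Q/k^n$.
The acceptance probabilities on $I$ and $I_u$ then differ by at most $Q/k^n$, which forces $Q\ge k^n/3$. \qed
\end{proof}

This number is $\epsilon^{-o(1)}$, whereas truncation at $c^n\approx\epsilon$ uses about $\epsilon^{-\ln k/\ln(1/c)}$ words.

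\subsection{Discounting Factors and Compositionality}
For $c<c'<1$, every LMP satisfies $d^c\le d^{c'}\le(d^c)^{\ln c'/\ln c}$, as one checks word by word.
Example~\ref{ex:necessary}(1) attains the second bound.
With bounded densities the exponent improves to $1-o(1)$, but a linear bound still fails.

The same holds for composition.
In the composition $\mathcal{M}\mathbin{||}\mathcal{N}$ of \cite[Sect.~4.4]{YJZ17}, both components perform each action independently.
So $(\mu\times\pi)(w)=\mu(w)\pi(w)$, and $d^c(\mu\times\pi,\nu\times\pi)\le d^c(\mu,\nu)$.
Part (2) below is a converse of this inequality.

\begin{theorem}\label{thm:compare}
Let $\mu,\nu$ be subdistributions of an $L$-bounded LMP $\mathcal{M}$ with $k$ actions, and let $c<1$.

(1) If $c<c'<1$ and $\epsilon=d^c(\mu,\nu)>0$, then $d^{c'}(\mu,\nu)\le\epsilon\,(c'/c)^{(2+o(1))\Lambda(\epsilon)}$.

(2) Let $\mathcal{N}$ be any LMP in which every state survives every action with probability at least $\vartheta\in(0,1)$, and let $\pi$ be a distribution on it.
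If $\epsilon=d^c(\mu\times\pi,\nu\times\pi)>0$, then $d^c(\mu,\nu)\le\epsilon\,\vartheta^{-(2+o(1))\Lambda(\epsilon)}$.

In neither part can the constant $2$ be lowered, even for one fixed $\mathcal{M}$ with continuous densities.
\end{theorem}
\begin{proof}
(1) We have $d^{c'}(\mu,\nu)\ge\epsilon$, so Prop.~\ref{prop:length} bounds the length of a witness $w$ for $d^{c'}(\mu,\nu)$.
Evaluating $d^c$ on this word gives $\epsilon\ge(c/c')^{|w|}d^{c'}(\mu,\nu)$.

(2) We have $d^c(\mu,\nu)\ge\epsilon$, so Prop.~\ref{prop:length} bounds the length of a witness $w$ for $d^c(\mu,\nu)$.
Since $\pi(w)\ge\vartheta^{|w|}$, we get $\epsilon\ge\vartheta^{|w|}d^c(\mu,\nu)$.

The pairs in \eqref{eq:sharp} agree on words shorter than $n$.
Therefore $d^{c'}(\mu_n^+,\mu_n^-)\ge(c'/c)^n\epsilon_n$, and (1) is sharp.
If $\mathcal{N}$ is a single state that loops with probability $\vartheta$, the composed distance is $d^{c\vartheta}(\mu,\nu)$.
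So the sharpness of (2) follows from that of (1) for the factors $c\vartheta<c$. \qed
\end{proof}

\section{Conclusion}
For a discounted metric and finitely many actions, bounded densities reduce the truncation error from $c^n$ to $n^{-(1/2+o(1))n}$, and no further.
We found the exact constant for integer density bounds $L\ge2$ and the exact exponent for H\"older-smooth densities on a cube.
These results are asymptotic, and we have not optimised the length from which the gain sets in.

Some questions remain.
For non-integer $L>2$, our bounds only place the limit points in Thm.~\ref{thm:main} between $c\sqrt{k(\lfloor L\rfloor-1)}$ and $c\sqrt{k(L-1)}$.
For the heating system we proved an upper bound only.
It would also be interesting to allow non-determinism within an action, where the operators on tests are no longer linear.

\clearpage
\appendix

\section{Basics in Analysis and Number Theory}\label{app:basics}
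A kernel $p\in L^2(\lambda\times\lambda)$ defines a compact operator $T$ on $L^2(\lambda)$.
Its singular values $s_1(T)\ge s_2(T)\ge\cdots$, padded with zeros if necessary, equal those of its adjoint.
The rank of a kernel is the rank of its operator.

\begin{lemma}[Singular values, see \cite{GK69}]\label{lem:sv}
(1) For every orthonormal family $(e_j)$, $\sum_j\|Te_j\|^2\le\sum_is_i(T)^2=\iint p^2$.

(2) If $p'$ has rank at most $m$, then $\sum_{i>m}s_i(T)^2\le\iint(p-p')^2$.

(3) For orthonormal families $e_1,\ldots,e_m$ and $e'_1,\ldots,e'_m$, we have $|\det(\langle Te_i,e'_j\rangle)_{i,j}|\le s_1(T)\cdots s_m(T)$.
\end{lemma}

If each density $p_a$ is approximated by a kernel $p'_a$ of rank at most $m$, part (2) gives for the merged list
\begin{equation}\label{eq:tail}
\sum_{i>km}\sigma_i^2\le\sum_{a\in\mathcal{A}}\iint(p_a-p_a')^2 .
\end{equation}

\begin{lemma}[Gauss sums and primes, see \cite{IK04}]\label{lem:nt}
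(1) For a non-trivial additive character $\psi$ and a non-trivial multiplicative character $\chi$ of $\mathbb{F}_q$, we have $|\sum_{y\ne0}\psi(y)\chi(y)|=\sqrt q$.

(2) For fixed $L$ and $y\to\infty$, the least prime $q\ge y$ with $q\equiv1\pmod L$ is $(1+o(1))y$.
\end{lemma}

\begin{lemma}[Hoeffding \cite{Hoeffding63} and Bernstein, see \cite{Zygmund59}]\label{lem:hb}
(1) For independent uniform signs $\xi_i$, reals $y_i$ with $\sum_iy_i^2\le V$, and $u>0$, the probability of $|\sum_i\xi_iy_i|>u$ is at most $2\exp(-u^2/(2V))$.

(2) A trigonometric polynomial $f$ with period $2$ and degree at most $M$ satisfies $\|f'\|_\infty\le\pi M\|f\|_\infty$.
\end{lemma}

\section{Proof of Theorem~\ref{thm:gauss}}
\begin{proof}
Let $q$ be the least prime with $q\equiv1\pmod L$ and $M:=k(L-1)(q-1)\ge n$.
By Lemma~\ref{lem:nt}(2), $q=(1+o(1))n/(k(L-1))$.
Put $\eta=8L/\sqrt q$.
We take $n\ge2$ so large that $\eta<1/2$; in particular, $q$ is odd.

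\emph{One coordinate.}
Let $R$ denote both the density of \eqref{eq:walk} with respect to the uniform distribution on $X$ and its operator on tests.
The $q-1$ successors of a state are distinct and $|X|=qL$.
So $R$ has values in $\{0,L\}$, and $R\one=(1-1/q)\one$.
The characters of $X$ are $\chi_{h,j}(u,v)=\exp(2\pi\mathrm{i}(hu/q+jv/L))$, and
\[
R\chi_{h,j}=\Bigl(\frac1q\sum_{m=0}^{q-2}\chi_{h,j}(g^m,m)\Bigr)\chi_{gh,j}.
\]
Since $L$ divides $q-1$, the map $g^m\mapsto\exp(2\pi\mathrm{i}jm/L)$ is a multiplicative character of $\mathbb{F}_q$.
It is non-trivial for $1\le j<L$.
For such $j$ and $h\ne0$, the factor in brackets therefore has modulus $q^{-1/2}$ by Lemma~\ref{lem:nt}(1).
Hence
\[
\psi_{j,m}:=q^{m/2}R^m\chi_{1,j}\qquad(1\le j<L,\ m\ge0)
\]
is $\chi_{g^m,j}$ times a constant of modulus $1$.

Let $P=(q-1)/2$, so that $g^P=-1$.
The characters $\chi_{g^m,j}$ with $0\le m<P$ and $1\le j<L$, together with their conjugates $\chi_{g^{m+P},-j}$, are non-trivial and pairwise distinct.
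So the real functions $\sqrt2\,\mathrm{Re}\,\psi_{j,m}$ and $\sqrt2\,\mathrm{Im}\,\psi_{j,m}$ with these indices are orthonormal, have mean zero, and are bounded by $\sqrt2$.
Letting $m$ run from $0$ to $P-1$ arranges them in $2(L-1)$ \emph{chains} of length $P$.
As $R$ is real, it maps each member of a chain, except the last, to $q^{-1/2}$ times the next member.
Every member $\phi$, including the last, satisfies $|R\phi|\le\sqrt{2/q}$.

\emph{Several actions.}
Let $S=X^{\mathcal{A}}$ with the uniform distribution $\lambda$, and let $R_a(s,s')=R(s_a,s'_a)$.
Copy the chains to each of the $k$ coordinates.
List all their members, one chain after another, as $\phi_1,\ldots,\phi_M$, and put $\phi_0=\one$ and $\phi_{M+1}=0$.
The functions $\phi_0,\ldots,\phi_M$ are orthonormal.
For $1\le i\le M$, let $a_{i+1}$ be the coordinate on which $\phi_i$ depends, and choose $a_1$ arbitrarily.
For these $i$ we have $R_a\phi_i=0$ if $a\ne a_{i+1}$.
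We also have $R_{a_{i+1}}\phi_i=q^{-1/2}\phi_{i+1}$ unless $\phi_i$ ends a chain.

\emph{Joining the chains.}
Let $I_a$ be the set of indices $i$ such that $\phi_i$ ends a chain in coordinate $a$.
Define
\[
V_a(s,s')=[a=a_1]\,q^{-1/2}\phi_1(s)+\sum_{i\in I_a}\bigl(q^{-1/2}\phi_{i+1}-R_a\phi_i\bigr)(s)\,\phi_i(s').
\]
The sum has $2(L-1)$ terms, each bounded by $4/\sqrt q$, so $|V_a|\le\eta$.
Put
\[
p_a=(1-2\eta)(R_a+V_a)+\eta .
\]
Then $0\le p_a\le(1-2\eta)R_a+2\eta$.
It follows that $p_a\le L$ and $\int p_a(s,s')\lambda(\dif s')\le1$ for all $s$.
So these densities define an $L$-bounded LMP.
By orthonormality it satisfies \eqref{eq:shift} with
\[
\rho_i=\rho:=\frac{1-2\eta}{\sqrt q},\qquad\alpha=(1-2\eta)(1-1/q)+\eta .
\]

\emph{The two states.}
Add states $s_+$ and $s_-$ of $\lambda$-measure zero.
Under every action, let $s_\pm$ move to the distribution with density $1\pm\phi_{n-1}/\sqrt2$.
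This density lies in $[0,2]\subseteq[0,L]$.
The two states agree on the empty word, and
\[
\delta_{s_+}(aw)-\delta_{s_-}(aw)=\sqrt2\,\langle\phi_{n-1},T_w\one\rangle .
\]
By Lemma~\ref{lem:shift}, this vanishes for $|aw|<n$.
For $w=a_{n-1}\cdots a_1$ it equals $\sqrt2\rho^{n-1}\ge\rho^n$.
Finally, $\rho=(1-o(1))\sqrt{k(L-1)/n}$. \qed
\end{proof}

\section{Proof of Theorem~\ref{thm:smoothlower}}
\begin{proof}
All constants in this proof depend only on $D$ and $\beta$.
Take the $D$-fold tensor products of the functions $1$ and $\sqrt2\cos(\pi my)$, $m\ge1$.
List them as $\phi_0=\one,\phi_1,\ldots$ in order of their largest frequency $m$.
They are orthonormal on $[0,1]^D$ and bounded by $2^{D/2}$.
All frequencies of $\phi_i$ are at most $i^{1/D}$.
For $j\ge0$, $a\in\mathcal{A}$ and signs $\xi_i$, put
\[
K_{j,a}(s,s')=\sum_{2^j\le i<2^{j+1}}[a=a_i]\,\xi_i\,\phi_i(s)\phi_{i-1}(s').
\]

We first choose the signs.
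For any signs, $K_{j,a}$ has Lipschitz constant $O(4^j)$.
So a fixed grid of $O(4^{2Dj})$ points determines its supremum norm up to an additive error $1$.
For random signs, Lemma~\ref{lem:hb}(1) bounds the probability of $|K_{j,a}|>u$ at one point by $2\exp(-u^2/(2\cdot4^D2^j))$.
A union bound over the grid gives signs with
\[
\|K_{j,a}\|_\infty=O\bigl(\sqrt{(j+1)2^j}\bigr).
\]
Different pairs $(j,a)$ involve disjoint sets of signs, so we can achieve this for all of them at once.

Next we bound the $\beta$-smooth norm of $K_{j,a}$.
By this we mean the sum of the supremum norms of the function and its required derivatives, plus the required H\"older constants.
The function $K_{j,a}$ is even and $2$-periodic in each variable, with degree $O(2^{j/D})$.
By Lemma~\ref{lem:hb}(2), each differentiation costs a factor $O(2^{j/D})$ in the supremum norm.
The $\beta'$-H\"older constant of a function $f$ is at most $(2\|f\|_\infty)^{1-\beta'}\|\nabla f\|_\infty^{\beta'}$.
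So the norm of $K_{j,a}$ is $O\bigl(\sqrt{j+1}\,2^{j(1/2+\beta/D)}\bigr)$.

Now define
\[
p_a=\frac12+\sum_{j\ge0}\omega_jK_{j,a},\qquad\omega_j=\gamma_0\,(j+1)^{-2}\,2^{-j(1/2+\beta/D)}.
\]
The series converges absolutely in the $\beta$-smooth norm.
For a small constant $\gamma_0>0$ its sum has norm at most $1/2$.
Then $p_a$ is $\beta$-smooth with values in $[0,1]$, so these densities define an LMP.
It satisfies \eqref{eq:shift} with $\alpha=1/2$ and $\rho_i=\xi_i\omega_{\lfloor\log_2i\rfloor}$.
For $i\le n$ we have $|\rho_i|\ge\gamma_0n^{-1/2-\beta/D}(1+\log_2n)^{-2}$.

Let $\mu_n^\pm$ have density $1\pm2^{-D/2}\phi_n$.
Then $\mu_n^\pm(w)=2^{-|w|}\pm2^{-D/2}\langle\phi_n,T_w\one\rangle$.
Both claims follow from Lemma~\ref{lem:shift}, with $\gamma=2^{-D/2}\gamma_0$. \qed
\end{proof}

\section{Proof of Lemma~\ref{lem:volume}}
\begin{proof}
The vectors $e_j=f_j/\|f_j\|$ are orthonormal.
By Lemma~\ref{lem:sv}(1),
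\begin{equation}\label{eq:budget}
\sum_{j=1}^r\theta_j^2\le\sum_{a\in\mathcal{A}}\sum_{j=1}^r\|e_{j-1}T_a\|^2\le\sum_{a\in\mathcal{A}}\iint p_a^2\le H .
\end{equation}
A long step has $\theta_j>1/4$, so there are at most $16H$ of them.

Let $J_a$ be the set of short steps with letter $a$.
For $j\in J_a$, the vector $e_{j-1}B_a$ lies in the span of $e_0,\ldots,e_j$, and its coefficient at $e_j$ is $\|f_j\|/\|f_{j-1}\|$.
So the matrix $(\langle e_{j-1}B_a,e_{j'}\rangle)_{j,j'\in J_a}$ is triangular, with these ratios on its diagonal.
Lemma~\ref{lem:sv}(3) gives
\[
\prod_{j\in J_a}\frac{\|f_j\|}{\|f_{j-1}\|}\le z^{|J_a|}\,s_1(T_a)\cdots s_{|J_a|}(T_a).
\]
We multiply over all $a$.
The $m$ singular values that appear occupy distinct positions of the merged list, so their product is at most $\sigma_1\cdots\sigma_m$.
For a long step, $\|f_j\|/\|f_{j-1}\|\le1$ by \eqref{eq:basic} and the choice of $b$.
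The product of all the ratios is $\|f_r\|/\|x\|$, which proves the claim. \qed
\end{proof}

\section{Proof of Lemma~\ref{lem:growth}}
We first record two estimates that the next appendix also uses.
For a ladder, put $t_j=\min\{\theta_j,1/4\}$.
By \eqref{eq:budget} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:sumt}
t_1+\cdots+t_r\le\sqrt{Hr}\le\sqrt{H|F|}.
\end{equation}
Both kinds of step satisfy $\|f_j\|\le\|f_{j-1}B_{u_j}\|\le t_j\|f_{j-1}\|$.
In particular, $\|f_{j-1}\|\le4^{-(j-1-i)}\|f_i\|$ for $i<j$.
Expanding in the orthogonal vectors $f_i$ therefore gives
\begin{equation}\label{eq:expand}
f_{j-1}B_{u_j}=f_j+\sum_{i<j}\gamma_{ij}f_i,\qquad
|\gamma_{ij}|\le\frac{\|f_{j-1}B_{u_j}\|}{\|f_i\|}\le t_j\,4^{-(j-1-i)}.
\end{equation}
The derivation of \eqref{eq:expand} does not use $f_j\ne0$.

\begin{proof}
Put $y_j=z^{|u_1|+\cdots+|u_j|}N(f_j)$.
By \eqref{eq:expand}, \eqref{eq:basic} and $z\le1$,
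\[
y_j\le y_{j-1}+\sum_{i<j}|\gamma_{ij}|\,y_i\le(1+2t_j)\max_{i<j}y_i .
\]
By induction, $y_r\le N(x)\prod_{j\le r}(1+2t_j)$.
The claim follows from \eqref{eq:sumt}. \qed
\end{proof}

\section{Proof of Lemma~\ref{lem:trade}}
\begin{proof}
Put $Z=N(xB_w)$.
If $Z=0$, the ladder with no steps suffices, so assume $Z>0$.
For a ladder $F$ with vectors $f_0,\ldots,f_r$, let $\Phi_j=\prod_{i=1}^j(1-2t_i)$.
Call a pair $(F,v)$ of a ladder over $x$ and a word \emph{good} if
\[
|F|+|v|\le|w|\qquad\text{and}\qquad N(f_rB_v)\ge\Phi_rZ .
\]
The ladder with no steps, together with $v=w$, is good.
Choose a good pair with $|v|$ minimal.
We show that $|v|<b$.

Suppose that $|v|\ge b$.
Compute $\theta_{r+1}$ and $t=t_{r+1}$ from $f_r$ and the first letter of $v$.
Write $v=u_{r+1}v'$, where $u_{r+1}$ has the length that Def.~\ref{def:ladder} prescribes.
Let $f_{r+1}$ be the component of $f_rB_{u_{r+1}}$ orthogonal to $f_0,\ldots,f_r$, and put $\Phi_{r+1}=(1-2t)\Phi_r$.
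We claim that
\[
N(f_iB_{v'})<\Phi_iZ\qquad\text{for }0\le i\le r+1 .
\]
This is clear if $f_i=0$.
Otherwise $f_0,\ldots,f_i$ form a ladder of length at most $|F|+|u_{r+1}|\le|w|-|v'|$.
Since $|v'|<|v|$, this ladder does not form a good pair with $v'$, and the claim follows.

Each factor $1-2t_j$ is at least $1/2$, so $\Phi_i\le2^{r-i}\Phi_r$ for $i\le r$.
Apply $B_{v'}$ to \eqref{eq:expand} with $j=r+1$ and take the seminorm:
\begin{align*}
N(f_rB_v)&<\Phi_{r+1}Z+\sum_{i\le r}t\,4^{-(r-i)}\Phi_iZ\\
&\le\Phi_rZ\Bigl(1-2t+t\sum_{i\le r}2^{-(r-i)}\Bigr)\le\Phi_rZ .
\end{align*}
This contradicts the fact that $(F,v)$ is good.

So $|v|<b$, and \eqref{eq:basic} gives $Z\le\Phi_r^{-1}z^{-b}N(f_r)$.
For $0\le t\le1/4$ we have $1-2t\ge e^{-4t}$.
Hence $\Phi_r^{-1}\le e^{4\sqrt{H|w|}}$ by \eqref{eq:sumt}, which completes the proof. \qed
\end{proof}

\end{document}
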